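# Optimal Dirac polygons with many sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the lowest positive eigenvalue of the planar Dirac operator with infinite-mass boundary conditions. Antunes, Bento and Krejčiřík conjectured, on numerical grounds, that the regular polygon minimises it among polygons with a given number of sides and given area or perimeter. We prove this for every non-negative mass, provided that the number of sides exceeds a threshold depending only on an upper bound for the mass times the square root of the area. The competitors are arbitrary simple polygons, convex or not, and the minimiser is unique. We also find the sharp rate at which the optimal eigenvalue approaches that of the disk. The threshold is not estimated, and the problem for triangles and quadrilaterals remains open.

## 1. Introduction

### 1.1. Prologue

Pólya and Szegő [11] asked in 1951 whether the regular polygon has the lowest fundamental tone among polygonal membranes with given area and number of sides. Proofs appeared only in 2026 [8, 12]. They cut the membrane into cells and free the edges along the cuts, which can only lower the tone.

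No counterpart of this operation is known for a relativistic particle, and no symmetrisation principle is available either. The Dirac equation does, however, transform simply under conformal maps. We show that this suffices when the polygons have many sides.

### 1.2. The problem

Let $\Omega\subset\mathbb R^2=\mathbb C$ be a bounded Lipschitz domain with outward unit normal $\nu\in\mathbb C$, and let $m\ge0$. We consider

$$
H=\begin{bmatrix} m&-2i\partial_z\\ -2i\partial_{\bar z}&-m\end{bmatrix}\quad\text{in } L^2(\Omega;\mathbb C^2),\qquad u_2=i\nu u_1\quad\text{on }\partial\Omega .
$$

As in [2, Sec. 2.1], its domain consists of the $u\in H^{1/2}(\Omega;\mathbb C^2)$ with $Hu\in L^2$ that satisfy the boundary condition. The operator is self-adjoint, has compact resolvent, and has no spectrum in $[-m,m]$. Let $\lambda_1(\Omega)$ be its lowest positive eigenvalue.

The conjecture of Antunes, Bento and Krejčiřík [2, Sec. 5] is that the following questions have affirmative answers.

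- **(Q)** Is $\lambda_1$ minimised by the regular polygon among $n$-gons of given area?
- **(Q′)** Is the same true for given perimeter?

Two neighbouring problems were settled recently. Ammari and Qiu [1] proved that the disk is optimal among smooth simply connected domains. Krejčiřík, Lotoreichik and Sannipoli [7] proved that the square is optimal among rectangles, as conjectured in [4]. For the Laplacian, polygonal inequalities are now also known for torsion [3] and for Robin conditions [14]. To our knowledge, neither (Q) nor (Q′) has been answered for any pair $(n,m)$.

### 1.3. The results

Polygons are always simple, but need not be convex. We write $P_n^*$ for a regular $n$-gon.

**Theorem 1.1.** *For every $M>0$ there is $n_0=n_0(M)$ with the following property. Let $n\ge n_0$ and $0\le m|P_n^*|^{1/2}\le M$. If $P$ is a polygon with at most $n$ sides and with the same area or the same perimeter as $P_n^*$, then*

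$$\lambda_1(P)\ge\lambda_1(P_n^*),$$

*with equality only if $P$ is congruent to $P_n^*$.*

**Theorem 1.2.** *Fix $m\ge0$, let $\lambda=\lambda_1(\mathbb D)$ be the eigenvalue of the unit disk, and let $|P_n^*|=\pi$. As $n\to\infty$,*

$$
\lambda_1(P_n^*)=\lambda+\frac{(3\lambda-2)(\lambda^2-m^2)}{2\lambda^2-\lambda+m}\,\frac{\zeta(3)}{n^3}+O(n^{-4}).
$$

The leading relative correction to $\lambda^2-m^2$ tends to $3\zeta(3)n^{-3}$ as $m\to\infty$. For the Dirichlet Laplacian it is $4\zeta(3)n^{-3}$ [6]. Thus the polygonal problem does not reduce to the non-relativistic one, even at large mass.

Our overall plan follows that of Cheng, Gui, Hu and Li [5], who treated the Dirichlet Laplacian on *convex* polygons with many sides. They localise near the disk, encode the polygon by its measure of exterior angles, prove an inverse-cubic Fourier inequality, and control the remainder using material coordinates and cyclic symmetry. Conformal transplantation of the Dirac operator appears in [9, 1].

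Three further ingredients are needed here. The first is an expansion of the Dirac eigenvalue that requires only $L^2$ closeness of the conformal factor to a constant. The second is the positivity of the second variation at the disk for every mass. The third is an operator form of Welch's bound [13] for signed measures, which lets us exclude re-entrant corners and small spikes.

### 1.4. The structure

Section 2 develops the conformal method. Section 3 concerns measures with at most $n$ atoms. In Section 4 we show that any polygon at least as good as $P_n^*$ is nearly regular. Section 5 shows that it is exactly regular and proves Theorem 1.2.

### 1.5. Epilogue

The conjecture of [2] is not settled in full. We give no value for $n_0$, and we do not show that it is independent of $M$. Apart from classical facts, the only external result we use is the theorem of Ammari and Qiu stated in Section 2.1.

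## 2. The conformal method

### 2.1. Preliminaries

Let $H_0$ be the massless operator. For $\beta\ge1$ put $B=\operatorname{diag}(\beta^{1/2},i\beta^{-1/2})$ and $D_\beta=B^*H_0B$. Thus

$$
D_\beta(u,v)=(2\partial_zv,\,-2\partial_{\bar z}u),\qquad v=\beta\nu u\ \text{ on }\partial\Omega .
$$

Its lowest positive eigenvalue $k_\beta(\Omega)$ is homogeneous of degree $-1$ under dilations. For $\lambda>m$ set

$$
k(\lambda)=\sqrt{\lambda^2-m^2},\qquad \beta(\lambda)=\frac{\lambda+m}{k(\lambda)} .
$$

With $\beta=\beta(\lambda)$ one has $B^*(H-\lambda)B=D_\beta-k(\lambda)$.

On the unit disk, Cauchy's formula shows that $R=D_\beta^{-1}$ has the kernel

$$
R(z,z')=\frac1{2\pi}\begin{bmatrix}\beta^{-1}(1-z\bar z')^{-1}&-(z-z')^{-1}\\ (\bar z-\bar z')^{-1}&-\beta(1-\bar zz')^{-1}\end{bmatrix}. \tag{2.1}
$$

It maps $L^2$ to $H^1$. Since the kernel is $O(|z-z'|^{-1})$, it also maps $L^{4/3}$ to $L^4$.

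**Lemma 2.1.** *Let $\Omega$ be a polygon or a smooth simply connected domain, let $f:\mathbb D\to\Omega$ be conformal, and put $w=|f'|$.*

1. *One has $1/k_\beta(\Omega)=\mu(w):=\max\sigma(w^{1/2}Rw^{1/2})$. The function $\mu$ is continuous on the non-negative functions in $L^2(\mathbb D)$.*
2. *For $\lambda>m$, the number $k(\lambda)-k_{\beta(\lambda)}(\Omega)$ has the sign of $\lambda-\lambda_1(\Omega)$.*

*Proof.* Let $h=\sqrt{f'}$. For $\psi=(u,v)$ on $\Omega$ put $\tilde\psi=(h\,u\circ f,\ \bar h\,v\circ f)$. This substitution preserves the boundary condition, turns $D_\beta\psi=g$ into $D_\beta\tilde\psi=w\tilde g$, and gives $\int_\Omega|\psi|^2=\int_{\mathbb D}w|\tilde\psi|^2$.

If $g\in C_c^\infty$, then $\tilde\psi=R(w\tilde g)$ is smooth on $\overline{\mathbb D}$. At distance $d$ from a vertex of interior angle $\alpha<2\pi$, the factor $\sqrt{(f^{-1})'}$ behaves like $d^{(\pi/\alpha-1)/2}$, with exponent greater than $-1/4$. Hence $\psi\in W^{1,3/2}(\Omega)\subset H^{2/3}(\Omega)$, so $\psi$ lies in the operator domain. By density, $D_\beta^{-1}$ on $\Omega$ is unitarily equivalent to $w^{1/2}Rw^{1/2}$. Continuity of $\mu$ follows from Hölder's inequality.

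For the second claim, note that

$$
\frac{k(\lambda)}{k_{\beta(\lambda)}(\Omega)}=\sup_{g\ne0}\frac{(H_0^{-1}g,g)}{\|g_1\|^2/(\lambda-m)+\|g_2\|^2/(\lambda+m)} .
$$

This is continuous and strictly increasing in $\lambda$. It tends to zero as $\lambda\downarrow m$, because the lower right entry of (2.1) is a non-positive operator. If it equals one, then $\lambda$ is an eigenvalue of $H$. If $\lambda$ is an eigenvalue, it is at least one. Hence it equals one exactly at $\lambda_1(\Omega)$. ∎

We use the following part of [1, Thm. 1.1]: *on a bounded simply connected $C^\infty$ domain and for $m\ge0$, the eigenvalue $\lambda_1$ is simple, and the upper component of its eigenfunction has no zero in $\overline\Omega$.* By Lemma 2.1 the same holds for $k=k_\beta(\Omega)$, on taking $m=k(\beta-\beta^{-1})/2$.

For the disk, $k_\circ:=k_\beta(\mathbb D)$ is the first positive root of $J_1=\beta J_0$, and $1<k_\circ<j_{0,1}$. The eigenfunction $\psi_\circ$ is a multiple of $(J_0(k_\circ r),J_1(k_\circ r)e^{i\theta})$.

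### 2.2. The method

We work with the scale-invariant functional

$$F(\Omega)=\log\frac{k_\beta(\Omega)^2|\Omega|}{\pi k_\circ^2}.$$

It is non-negative by Lemma 2.3 below.

**Theorem 2.2.** *For every $\beta_0\ge1$ there is $n_0$ such that, for $1\le\beta\le\beta_0$ and $n\ge n_0$, every polygon $P$ with at most $n$ sides and $F(P)\le F(P_n^*)$ is a regular $n$-gon.*

*Proof of Theorem 1.1.* Under either constraint $|P|\le|P_n^*|$, by the polygonal isoperimetric inequality. Suppose that $\lambda:=\lambda_1(P)\le\lambda_1(P_n^*)$ and take $\beta=\beta(\lambda)$. Lemma 2.1 gives $k_\beta(P)=k(\lambda)\le k_\beta(P_n^*)$, so $F(P)\le F(P_n^*)$.

Since $F(P)\ge0$, we have $k(\lambda)\ge|P|^{-1/2}$, and therefore $\beta\le1+2m/k(\lambda)\le1+2M$. By Theorem 2.2, $P$ is a regular $n$-gon. The inequality $k_\beta(P)\le k_\beta(P_n^*)$ then forces the areas to be equal. ∎

From now on $1\le\beta\le\beta_0$, and all constants are uniform in $\beta$, $n$ and the polygon. We write $\langle\cdot\rangle$ and $\|\cdot\|_p$ for the mean and the normalised $L^p$ norm on $\mathbb D$, and $\|\cdot\|_{p,\mathbb T}$ for the normalised norm on the circle.

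Normalise $\Omega$ so that $f'(0)=1$, and put

$$X=\log f',\qquad x=\operatorname{Re}X,\qquad Y=f'-1,\qquad \xi=w-1=e^x-1 .$$

Then $|\xi|\le|Y|$ and $|\Omega|/\pi=\langle w^2\rangle=1+\|Y\|_2^2$. Let $\omega=|\psi_\circ|^2$, normalised by $\langle\omega\rangle=1$. Since $(J_0^2+J_1^2)'(r)=-2J_1(r)^2/r$, the radial function $\omega$ decreases strictly. In particular $\omega(1)<1$.

The operator $R(1+\xi)$ on $L^4$ depends holomorphically on $\xi\in L^2$, and has the same non-zero eigenvalues as $w^{1/2}Rw^{1/2}$. Perturbation theory for the simple eigenvalue $1/k_\circ$ gives, for small $\|\xi\|_2$,

$$
\log(k_\circ\mu(w))=\langle\omega\xi\rangle+\langle\xi K\xi\rangle+O(\|\xi\|_2^3). \tag{2.2}
$$

Here

$$K\xi=\operatorname{Re}\big(\bar\psi_\circ\cdot R\,(k_\circ^{-1}-R)_\perp^{-1}(\xi\psi_\circ)\big)-\tfrac12\langle\omega\xi\rangle\omega,$$

where $\perp$ indicates the reduced resolvent. The operator $K$ is symmetric, commutes with rotations, and is bounded from $L^2$ to $H^1$.

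The circular means of $x$ vanish. Hence

$$
F=\langle\Psi\rangle-2\langle\xi K\xi\rangle+O(\|Y\|_2^3),\qquad \Psi:=e^{2x}-1-2x-2\omega(e^x-1-x). \tag{2.3}
$$

On each circle centred at the origin, the three functions

$$
\Psi,\qquad (w-\omega)^2-(1-\omega)^2,\qquad (1-\omega)|Y|^2+\omega\xi^2 \tag{2.4}
$$

have the same mean. The quadratic part of (2.3) is diagonal, by rotation invariance:

$$
Q(X):=\langle(2-\omega)x^2\rangle-2\langle xKx\rangle=\sum_{j\ge1}q_j|\alpha_j|^2\qquad\text{for } X=2\sum_{j\ge1}\alpha_j\frac{z^j}{j}.
$$

### 2.3. The disk

We first keep track of the remainder in the level-set argument of [1].

**Lemma 2.3.** *For polygons and smooth simply connected domains, $F\ge0$. If $F(\Omega)\to0$ along a sequence, then the inradius of $\Omega$ divided by $(|\Omega|/\pi)^{1/2}$ tends to one.*

*Proof.* Approximating by $f(s\mathbb D)$ with $s\uparrow1$, we may assume that $\Omega$ is smooth. Scale so that $k_\beta(\Omega)=1$, and let $(u,v)$ be the eigenfunction. Write $v/\bar u=te^{i\phi}$. The equations give $|2\partial_z(v/\bar u)|=1+t^2$. On $\partial\Omega$ we have $t=\beta$, and $v/\bar u$ has winding number one because $u$ has no zeros.

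Let $\tau\in(0,\beta)$ be a regular value of $t$, and let $\{t<\tau\}$ have area $\pi r^2$ and perimeter $2\pi\ell$. On its boundary, $|\nabla t|+\tau\partial_s\phi\le1+\tau^2$, and the total increment of $\phi$ is $2\pi$. The coarea formula and the Schwarz inequality give

$$rr'\ge\Phi(\ell):=\frac{\ell^2}{(1+\tau^2)\ell-\tau},$$

with positive denominator. The function $\Phi$ is convex on this range.

The function $T=J_1/J_0$ satisfies $T'(r)=1+T^2-T/r$, so its inverse $\varrho(\tau)$ satisfies $\varrho\varrho'=\Phi(\varrho)$. As $T$ is odd with positive Taylor coefficients,

$$\Phi'(\varrho)=\frac{\varrho T'(\varrho)-T(\varrho)}{\varrho T'(\varrho)^2}$$

is positive and $O(\varrho^2)$. For $A=(r^2-\varrho^2)/2$, convexity yields, in the sense of measures,

$$A'\ge\Phi'(\varrho)(\ell-r)+\frac{2\Phi'(\varrho)}{r+\varrho}A .$$

Here $\ell\ge r$ and $A(0+)\ge0$. By Gronwall's lemma, $A\ge0$ and

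$$\int_0^\beta\Phi'(\varrho)(\ell-r)\,d\tau\le\tfrac12\big(|\Omega|/\pi-k_\circ^2\big).$$

This proves $F\ge0$.

If $F\to0$, there are levels with $\beta-\tau\to0$ at which $r$ and $\ell$ both equal $k_\circ+o(1)$. By the isoperimetric inequality, one component carries almost all the area. Filling its holes gives a Jordan domain in $\Omega$ whose isoperimetric deficit tends to zero. Bonnesen's inequality [10] shows that its inradius is $k_\circ+o(1)$. ∎

**Lemma 2.4.** *One has $q_j>0$ for $j\ge2$. Moreover, $q_j$ has a complete asymptotic expansion in powers of $1/j$, with leading term $(3-1/p)j^{-3}$, where $p=k_\circ(\beta+\beta^{-1})-1>1$.*

*Proof.* We use Rayleigh's method on the domain $\log r<\eta\cos j\theta$. Its area is $\pi(1+\eta^2+O(\eta^4))$, and $X=\eta(j+1)z^j+O(\eta^2)$. Write $k=k_\circ$ and seek the eigenvalue in the form $k'=ke^{\sigma\eta^2}$.

The spinors $(J_l(k'r)e^{il\theta},J_{l+1}(k'r)e^{i(l+1)\theta})$ solve the differential equation. Up to a common factor, their residuals in the boundary condition are $e^{il\theta}b_l(s,\chi)$, where

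$$b_l(s,\chi)=e^{i\chi/2}J_{l+1}(ke^s)-\beta e^{-i\chi/2}J_l(ke^s),$$

$s=\eta\cos j\theta+\sigma\eta^2$ and $\tan\chi=-\eta j\sin j\theta$. At $s=\chi=0$ we have $b_0=0$, while $b_l\ne0$ for $l\ne0$ by simplicity. At the same point, the Bessel recurrences give

$$\partial_sb_0=pJ_1,\qquad \partial_\chi b_0=iJ_1,\qquad \partial_s^2b_0=J_1,\qquad\partial_\chi^2b_0=0,$$

$$(\partial_s-il\partial_\chi)b_l=(\beta k-1-l/2)\,b_l+(p-l)\beta J_l .$$

Add to the mode $0$ the modes $l=\pm j$ with coefficients $\eta c_l$. The residual of order $\eta$ vanishes if $c_l=-(p-l)J_1/(2b_l)$. The mean of the residual of order $\eta^2$ vanishes if

$$pJ_1\sigma+\tfrac14J_1+\tfrac12\sum_{l=\pm j}c_l(\partial_s-il\partial_\chi)b_l=0,$$

and the rest is removed by the modes $\pm2j$. After a smooth correction of size $O(\eta^3)$ the boundary condition holds exactly. By the spectral theorem, the eigenvalue is $k'+O(\eta^3)$. Hence $F=(1+2\sigma)\eta^2+O(\eta^3)$.

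Put $t_j=kJ_{j+1}(k)/J_j(k)>0$, so that $a:=t_0=\beta k$ and $t_1=2-k/\beta$. Put also

$$d=a-t_j,\qquad\varepsilon=t_1-t_j,\qquad h=j+d-p=j-1+\varepsilon .$$

Substitution gives $q_j=2N_j/(pj^2(j+1)^2)$, where

$$
\begin{aligned}
N_j=2p(1+2\sigma)&=j^2-1+2pa-\frac{a(p-j)^2}{d}-\frac{a(p+j)^2}{d+2j}\\
&=j^2-1+2ah-ah^2\Big(\frac1d+\frac1{d+2j}\Big).
\end{aligned}
$$

By Turán's inequality $t_j$ decreases. The recurrence $t_j=k^2/(2j+2-t_{j+1})$ then shows that $(j+1)t_j$ decreases too, so $t_j\le a/(j+1)$. In particular $2-a\le t_1\le a/2$, whence $a\ge4/3$. For $j\ge2$ we obtain

$$1\le h\le j+1,\qquad 2\varepsilon\le a,\qquad ht_j/d\le3/2,\qquad 2h\le d+2j .$$

Consequently

$$
\frac{N_j}{h}=2-2\varepsilon-\frac{\varepsilon(2-\varepsilon)}h+2a-\frac{ht_j}d-\frac{ah}{d+2j}\ge\frac{a-1}2>0 .
$$

Iterating the recurrence expands $t_j=k^2/(2j)+\cdots$ to any order. This gives $N_j=\frac12(3p-1)j+\cdots$, as required. ∎

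## 3. Measures with at most $n$ atoms

Let $P$ have $N\le n$ vertices, with exterior angles $2\pi\kappa_i\in(-\pi,\pi)$. Choose $f(0)$ to maximise the conformal radius, so that $f''(0)=0$. The Schwarz–Christoffel formula $f'=\prod_i(1-ze^{-i\theta_i})^{-2\kappa_i}$ gives

$$
X=2\sum_{j\ge1}\hat\kappa_j\frac{z^j}j,\qquad\kappa=\sum_i\kappa_i\delta_{\theta_i},\qquad \hat\kappa_j=\int e^{-ij\theta}d\kappa .
$$

Here $\hat\kappa_0=1$ and $\hat\kappa_1=0$. Let $N_-$ be the number of negative weights, that is, of re-entrant corners. A star marks the objects belonging to $P_n^*$. Thus $\kappa^*$ is uniform on $(2\pi/n)\mathbb Z$ and $X^*=-\frac2n\log(1-z^n)$.

We assume that $n$ is large and put

$$\Delta_j=|\hat\kappa_j|^2-|\hat\kappa_j^*|^2,\qquad x_t(\theta)=x(e^{-t+i\theta}),\qquad X^y(z)=X(e^{-y}z).$$

### 3.1. A signed Welch inequality

For $s>0$, define numbers $d_l>0$ with sum one by

$$\sum_{l\ge0}d_le^{il\theta}=\Big(\frac1n\sum_{l=0}^{n-1}e^{il\theta}\Big)\frac{1-e^{-s}}{1-e^{-s+i\theta}} .$$

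Let $G_s(\theta)$ be the squared modulus of this function, and put

$$W_s=n^2\iint G_s(\theta-\theta')\,d\kappa\,d\kappa-n .$$

Since $G_s$ vanishes at the non-zero points of $(2\pi/n)\mathbb Z$ on the circle, $W_s^*=0$.

The unit vectors $v_i=(\sqrt{d_l}\,e^{il\theta_i})_{l\ge0}\in\ell^2$ are linearly independent. Let $\Pi$ be the projection onto their span, and let $T=\sum\kappa_iv_iv_i^*$. Then $\operatorname{tr}T=1$ and $\operatorname{tr}T^2=\iint G_s\,d\kappa\,d\kappa$. By Sylvester's law, $T$ has $N_-$ negative eigenvalues. Therefore

$$
W_s=\|nT-\Pi\|_{\rm HS}^2+n-N\ \ge\ N_-+n-N\ \ge\ 0. \tag{3.1}
$$

The Fourier coefficients of $G_s$ are

$$g_j=\frac{\tanh(s/2)}{n^2}\sum_{|l|<n}(n-|l|)e^{-s|j-l|}.$$

Put $\gamma_s=n^{-2}\tanh(s/2)\sum_{|l|<n}(n-|l|)e^{sl}$. Then $g_j\le\gamma_se^{-js}$ for $j\ge0$, with equality for $j\ge n$. Also $g_j/\gamma_s\le Ce^{-3ns/4}$, and $\gamma_s\asymp s$ for $s\le4/n$. Since $W_s=2n^2\sum_{j\ge1}g_j\Delta_j$, and $\Delta_j=|\hat\kappa_j|^2$ for $1\le j<n$, we conclude that

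$$
\sum_{j\ge1}e^{-js}\Delta_j\ \ge\ \frac{W_s}{2n^2\gamma_s}+(1-Ce^{-ns/4})_+\sum_{1\le j\le n/2}e^{-js}|\hat\kappa_j|^2\ \ge\ 0. \tag{3.2}
$$

### 3.2. The defect

For $0\le y\le1/(4n)$ define

$$\mathcal E(y)=n^2\int_{4y}^{4/n}W_s\,s\,ds+n^4\sum_{1\le j\le n/2}\frac{|\hat\kappa_j|^2}{j^3}.$$

This is non-increasing in $y$. Trivially $0\le\mathcal E(y)\lesssim n^6$.

**Lemma 3.1.** *There are $c,C>0$ such that*

$$Q(X^y)-Q(X^{*y})\ge cn^{-4}\mathcal E(y)-C\sum_{j>n/2}j^{-7}e^{-2jy}|\Delta_j| .$$

*Proof.* By Lemma 2.4 there are a polynomial $\varpi$ and $s_0>0$ such that $\varpi(s)\asymp s^2$ on $(0,s_0]$ and

$$q_j=\int_0^{s_0}\varpi(s)e^{-js}ds+r_j,\qquad r_j=O(j^{-7}).$$

Apply (3.2) at $s+2y$ and integrate against $\varpi(s)$. The first term gives the first part of $\mathcal E(y)$. For $2\le j\le n/2$, the resulting coefficient of $e^{-2jy}|\hat\kappa_j|^2$ is

$$\int_0^{s_0}\varpi(s)(1-Ce^{-ns/4})_+e^{-js}ds+r_j .$$

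If $j$ exceeds a sufficiently large constant, this is $\gtrsim j^{-3}$: restrict the integral to $C'/j\le s\le2C'/j$ with $C'$ large. For the finitely many remaining $j$, it equals $q_j+O(n^{-3})\gtrsim1$. The terms $r_j$ with $j>n/2$ give the stated error. ∎

The defect also controls concentration of $x$. Put $\Gamma(\tau)=e^{-\tau/2}\log(2+1/\tau)$.

**Lemma 3.2.** *For $t\ge y>0$ one can write $x_t=x_t'+x_t''$, where*

$$\|x_t'\|_{4,\mathbb T}\lesssim\frac{\Gamma(nt)}n,\qquad y\|x_y''\|_{2,\mathbb T}^2+\int_y^\infty\|x_t''\|_{2,\mathbb T}^2\,dt\lesssim\frac{\mathcal E(y/4)}{n^4}.$$

*Proof.* Let $p_s(\theta)=\sum_{j\in\mathbb Z}\hat\kappa_je^{-|j|s+ij\theta}$, so that $x_t=\int_t^\infty(p_s-1)\,ds$.

For $s\le1/n$ we have $d_{n+l}\asymp se^{-sl}$ for $l\ge0$. Let $b=b(\theta)\in\ell^2$ have entries

$$b_{n+l}=d_{n+l}^{-1/2}e^{-sl+i(n+l)\theta}\qquad(l\ge0),$$

and zero otherwise. Then $p_s=(1-e^{-2s})(Tb,b)$, with $\sum|b_l|^2\lesssim s^{-2}$ and $\sum|b_l|^4\lesssim s^{-3}$. Splitting $nT=\Pi+(nT-\Pi)$ gives $p_s=p_s'+p_s''$, where

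$$|p_s'|\lesssim\frac1{ns},\qquad\|p_s''\|_{2,\mathbb T}^2\lesssim\frac{W_s}{n^2s}.$$

The second bound follows from (3.1) and the Schwarz inequality along each diagonal of $nT-\Pi$.

Suppose first that $t\ge1/n$. Assign the frequencies $|j|\le n/2$ of $x_t$ to $x_t''$. Choose $s\in[1/(2n),1/n]$ with $W_s\lesssim\mathcal E(y/4)$. The rest of $x_t$ is obtained from $p_s$ by the multiplier $\mathbf 1_{|j|>n/2}\,e^{-|j|(t-s)}/|j|$. By M. Riesz's theorem and summation by parts, its norm on $L^2$ and on $L^4$ is $O(e^{-nt/2}/n)$. Applying it to $p_s'$ and $p_s''$ gives the required bounds on this range, as well as $\|x_{1/n}''\|_{2,\mathbb T}^2\lesssim n^{-3}\mathcal E(y/4)$.

For $y\le t<1/n$, put

$$x_t'=x_{1/n}'+\int_t^{1/n}(p_s'-1)\,ds,\qquad x_t''=x_{1/n}''+\int_t^{1/n}p_s''\,ds .$$

The first bound is immediate. For the second, apply Hardy's inequality

$$\int_0^\infty\Big(\int_t^\infty g\Big)^2dt\le4\int_0^\infty s^2g^2\,ds$$

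to $g(s)=\mathbf 1_{[y,1/n]}(s)\|p_s''\|_{2,\mathbb T}$. ∎

### 3.3. Bounded defect

In the next two lemmas we consider sequences of polygons with $n\to\infty$.

**Lemma 3.3.** *If $\mathcal E(y)\lesssim1$, then for each $\tau>0$ the distribution of $nx_{\tau/n}$ on $\mathbb T$ converges to that of $-2\log|1-e^{-\tau+i\theta}|$.*

*Proof.* Choose $s\in[1/n,4/n]$ with $W_s\lesssim\mathcal E(y)$. Then

$$G_s(\theta)\asymp\frac{\sin^2(n\theta/2)}{(n\theta)^2(1+(n\theta)^2)},\qquad|\theta|\le\pi. \tag{3.3}$$

By (3.1), $N_-\lesssim1$, and hence $\sum|\kappa_i|\lesssim1$. Call an atom *good* if its distance from every negative atom exceeds $n^{-1/10}$.

For any subset of the atoms, the quantity

$$n^2\sum_{i,l}\kappa_i\kappa_lG_s(\theta_i-\theta_l)-2n\sum_i\kappa_i+\sum_i1$$

is a squared Hilbert–Schmidt norm, as in (3.1). For the full set it is at most $W_s$. Split the atoms into the good ones and the others. The cross terms are non-negative unless they involve a negative atom, and by (3.3) those total $O(n^{-8/5})$. Summing over good atoms only, we obtain

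$$\sum_i(n\kappa_i-1)^2+n^2\sum_{i\ne l}\kappa_i\kappa_lG_s(\theta_i-\theta_l)\lesssim1. \tag{3.4}$$

Cut $\mathbb T$ into $\lfloor n^{19/20}\rfloor$ equal arcs $I$. Discard $I$ if the concentric triple arc $3I$ comes within $n^{-1/10}$ of a negative atom, or if the terms of (3.4) with all atoms in $3I$ total more than $n^{-1/2}$. The discarded arcs have total length $o(1)$.

For each remaining arc, the atoms in $3I$ have weights $(1+o(1))/n$. By (3.3), they lie within $o(1/n)$ of distinct sites of a lattice $\theta_I+(2\pi/n)\mathbb Z$. Call the other sites in $3I$ *vacant*.

For a Schwartz function $\chi$, put $k_\chi(\theta)=\sum_j\chi(j/n)e^{ij\theta}$. Then $|k_\chi|+|k_\chi'|/n\lesssim n(1+n|\theta|)^{-A}$ for every $A$. Uniformly on the remaining arcs,

$$
k_\chi*\kappa(\theta)=k_\chi*\kappa^*(\theta-\theta_I)-\frac1n\sum_{\theta'\text{ vacant}}k_\chi(\theta-\theta')+o(1). \tag{3.5}
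$$

First take $\chi$ positive definite and supported in $[-\frac12,\frac12]$, with $\chi(0)=1$. Then $k_\chi\ge0$, $k_\chi*\kappa^*=1$, and

$$\|k_\chi*\kappa-1\|_{2,\mathbb T}^2\lesssim\mathcal E(y)/n .$$

By (3.5), each vacant site lying in its own arc $I$ contributes $\gtrsim1/n$ to this squared norm. So there are $O(\mathcal E(y))$ such sites altogether. The other vacant sites matter only near the ends of the arcs. Hence, for every $\chi$, the vacancy term in (3.5) tends to zero in measure.

Finally take $\chi(u)=e^{-\tau|u|}/|u|$ for $|u|\ge\frac12$, with $\chi(0)=0$. Then

$$\|nx_{\tau/n}-k_\chi*\kappa\|_{2,\mathbb T}^2\lesssim\mathcal E(y)/n,\qquad k_\chi*\kappa^*=-2\log|1-e^{-\tau+in\theta}| .$$

The number of periods of the last function in each arc tends to infinity, which proves the claim. ∎

### 3.4. Vanishing defect

Let $V$ be the space of $\delta=(b,c)\in\mathbb R^n\times\mathbb R^n$ with $\sum b_i=\sum c_i=0$, indices being taken modulo $n$. We denote its $\ell^p$ norms by $|\delta|_p$. A small $\delta$ determines a measure by $\theta_0=0$ and

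$$
\theta_{i+1}-\theta_i=\frac{2\pi}n(1+b_i),\qquad n\kappa_i=1+c_i-c_{i-1}+\frac{b_i+b_{i-1}}2. \tag{3.6}
$$

Equivalently, $2\pi c_i/n$ is the value at the midpoint of $[\theta_i,\theta_{i+1}]$ of a primitive of $2\pi\kappa-d\theta$.

**Lemma 3.4.** *If $\mathcal E(y)\to0$, then for large $n$ the measure $\kappa$ is, up to rotation, of the form (3.6), with $|\delta|_2^2\lesssim\mathcal E(y)$.*

*Proof.* Choose $s$ as before. Since $W_s<1$, (3.1) gives $N=n$ and $N_-=0$. The left side of (3.4) now equals $W_s$. Thus $a_i=n\kappa_i-1$ satisfies $\sum a_i^2\lesssim\mathcal E(y)$.

By (3.3), distinct atoms are at least $\pi/n$ apart. Moreover, for some $A_n\to\infty$, the atoms within $A_n/n$ of any given $\theta_i$ lie within $o(1/n)$ of distinct sites of $\theta_i+(2\pi/n)\mathbb Z$. So (3.5) holds near $\theta_i$. A vacancy at $\theta_i+2\pi/n$ would imply $\mathcal E(y)\gtrsim1$. Hence $\max|b_i|\to0$, and (3.3) gives $\sum b_i^2\lesssim W_s\lesssim\mathcal E(y)$.

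Let $\sigma$ be the primitive of $2\pi\kappa-d\theta$ with mean zero, and define the $c_i$ from its midpoint values. Let $u$ be the convolution of $\sigma$ with the hat function of half-width $2\pi/n$ and integral one. Put $\varepsilon_i=\sum_{|l-i|\le3}(|a_l|+|b_l|)$. On $[\theta_i,\theta_{i+1}]$,

$$u=\frac{2\pi}n\big(c_i+O(\varepsilon_i)\big),\qquad u'=O(\varepsilon_i).$$

Indeed, both errors vanish for an exact lattice and are Lipschitz in the nearby $a_l,b_l$. Separating low and high frequencies,

$$\|u\|_{2,\mathbb T}^2\lesssim\sum_{1\le j\le n/2}\frac{|\hat\kappa_j|^2}{j^2}+n^{-2}\|u'\|_{2,\mathbb T}^2\lesssim n^{-3}\mathcal E(y).$$

Thus $\sum c_i^2\lesssim\mathcal E(y)$. Subtracting the mean of the $c_i$ completes the proof. ∎

## 4. General polygons

To prove Theorem 2.2, it suffices to take any sequence with $n\to\infty$, $\beta$ convergent and $F(P)\le F(P_n^*)$, and to show that $P$ is eventually a regular $n$-gon. Fix such a sequence.

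**Proposition 4.1.** *Along this sequence, $\mathcal E(n^{-8/5})\to0$.*

A defect of order one costs $n^{-4}$ in Lemma 3.1, and this is also the size of the cubic term in (2.3). We must therefore find that term asymptotically, although $x$ may be large near the boundary.

### 4.1. Closeness to the disk

We claim that

$$\|Y\|_2^2\lesssim n^{-3}. \tag{4.1}$$

The binomial series gives $\|Y^*\|_2^2\lesssim n^{-3}$. By (2.3) and (2.4), $F(P)\le F(P_n^*)\lesssim n^{-3}$. The maximal conformal radius, normalised to one, is at least the inradius. Lemma 2.3 therefore gives $\|Y\|_2\to0$.

Let $Z$ be any weak subsequential limit of $Y/\|Y\|_2$. The convergence is locally uniform, $Z(0)=Z'(0)=0$, and $\xi/\|Y\|_2\rightharpoonup\operatorname{Re}Z$. In (2.3), use Taylor's formula on $|z|<r_0$, the last expression in (2.4) on $|z|>r_0$, and the compactness of $K$. Letting $r_0\uparrow1$, we get

$$\liminf\frac{F(P)}{\|Y\|_2^2}\ge Q(Z)+(1-\omega(1))(1-\|Z\|_2^2).$$

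The right side is positive by Lemma 2.4. This proves (4.1).

### 4.2. The boundary layer

Let $n^{-2}\le y\le n^{-5/4}$ and $\rho=e^{-y}$, and suppose that $|x|\le1$ on $|z|\le\rho$. Put

$$S_y=\langle\Psi\,\mathbf 1_{|z|>\rho}\rangle,\qquad C_y=\big\langle(\Psi-(2-\omega)x^2)\,\mathbf 1_{|z|<\rho}\big\rangle .$$

By (2.4), $S_y\gtrsim\|Y\mathbf 1_{|z|>\rho}\|_2^2$. We claim that

$$F(P)=Q(X^y)+C_y+S_y+O\big(n^{-3/2}\sqrt{yS_y}+n^{-17/4}\big). \tag{4.2}$$

Put $x^y=\operatorname{Re}X^y$. By (4.1), $\|x^y\|_2\lesssim n^{-3/2}$. A dilation replaces $\langle(2-\omega)x^2\mathbf 1_{|z|<\rho}\rangle$ by $\langle(2-\omega)(x^y)^2\rangle$ with error $O(yn^{-3})$.

Next,

$$\langle\xi K\xi\rangle-\langle x^yKx^y\rangle=\langle g(\xi-x^y)\rangle,$$

where $g=K(\xi+x^y)$ has $H^1$ norm $O(n^{-3/2})$. Split

$$\xi-x^y=\xi\mathbf 1_{|z|>\rho}+(\xi-x)\mathbf 1_{|z|<\rho}+(x\mathbf 1_{|z|<\rho}-x^y).$$

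The first term contributes $O(n^{-3/2}\sqrt{yS_y})$, by the trace inequality. The second contributes at most

$$C\|g\|_{12}\,\|x^2\mathbf 1_{|z|<\rho}\|_{12/11}\lesssim n^{-3/2}n^{-11/4}.$$

The third contributes $\langle x^y(\rho^2g(\rho\,\cdot)-g)\rangle=O(yn^{-3})$. This proves (4.2).

The same formula holds for $P_n^*$, with $S_y^*\lesssim yn^{-2}$ and $|C_y^*|\lesssim n^{-4}$. Subtract the two formulae and apply Lemma 3.1, whose error term is $O(n^{-7})$ here. We obtain

$$
cn^{-4}\mathcal E(y)+(C_y-C_y^*)+(S_y-S_y^*)\le C\big(n^{-1/2}S_y+n^{-5/2}y+n^{-17/4}\big). \tag{4.3}
$$

First take $y=n^{-5/4}$. The mean value inequality and (4.1) give $|Y|\lesssim n^{-1/4}$ on $|z|\le\rho$. Hence $|C_y|\lesssim n^{-13/4}$, and (4.3) yields $S_y\lesssim n^{-13/4}$. Applying the mean value inequality inside this layer, and then the maximum principle, gives

$$\sup_{|z|\le e^{-y}}|x|\lesssim n^{-13/8}/y\lesssim n^{-1/40}\qquad\text{whenever } y\asymp n^{-8/5}. \tag{4.4}$$

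From now on $y\asymp n^{-8/5}$. Fix $r\in(\rho,1)$. The function $(e^x-\omega(r))_+^2$ is subharmonic, and $e^x>\omega(r)$ on $|z|=\rho$ by (4.4). By (2.4) and monotonicity of circular means, the mean of $\Psi$ on $|z|=r$ is at least

$$(2-\omega(r))\|x_y\|_{2,\mathbb T}^2-C\|x_y\|_{3,\mathbb T}^3 .$$

Integrating (3.2) at $s+2y$ against $s\,ds$ gives $\|x_y\|_{2,\mathbb T}\ge\|x_y^*\|_{2,\mathbb T}$.

For the regular polygon, the same mean is at most $(2-\omega(r))\|x_0^*\|_{2,\mathbb T}^2+O(n^{-3})$. Moreover,

$$\|x_0^*\|_{2,\mathbb T}^2-\|x_y^*\|_{2,\mathbb T}^2=2\sum_{l\ge1}\frac{1-e^{-2lny}}{(ln)^2}\lesssim\frac{y\log n}n .$$

Integrating in $r$ gives $S_y-S_y^*\ge-Cy\|x_y\|_{3,\mathbb T}^3-o(n^{-4})$. Since $n^{-1/2}S_y^*\lesssim n^{-5/2}y=o(n^{-4})$, inequality (4.3) becomes

$$cn^{-4}\mathcal E(y)\le C_y^*-C_y+Cy\|x_y\|_{3,\mathbb T}^3+o(n^{-4}). \tag{4.5}$$

### 4.3. The cubic term

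*Proof of Proposition 4.1.* With the splitting of Lemma 3.2,

$$|x|^3\le8|x'|^3+4|x||x''|^2. \tag{4.6}$$

Combining that lemma with (4.4)–(4.6) gives

$$\mathcal E(y)\lesssim1+n^{-1/40}\mathcal E(y/4).$$

We may iterate this a fixed number of times while keeping $y\asymp n^{-8/5}$. Since $\mathcal E\lesssim n^6$, it follows that $\mathcal E(y)\lesssim1$ for every such $y$.

Now take $y=n^{-8/5}$. The same estimates give $y\|x_y\|_{3,\mathbb T}^3=o(n^{-4})$. Taylor's formula, in the variable $\tau=nt$, gives

$$
n^4C_y=\frac23\int_{ny}^\infty\big(4-\omega(e^{-\tau/n})\big)e^{-2\tau/n}\int_{\mathbb T}(nx_{\tau/n})^3\,\frac{d\theta}{2\pi}\,d\tau+o(1).
$$

By (4.6), $|nx|^3$ is bounded by the sum of two terms. One tends to zero in $L^1(d\theta\,d\tau)$. The other has $L^{4/3}(\mathbb T)$ norm at most $C\Gamma(\tau)^3$, which is integrable on $(0,\infty)$. The integrands are therefore uniformly integrable and tight.

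By Lemma 3.3, $n^4C_y$ has the same limit as $n^4C_y^*$. Inequality (4.5) now gives $\mathcal E(y)\to0$. ∎

## 5. Nearly regular polygons

By Proposition 4.1 and Lemma 3.4, the polygon $P$ is described by $\delta\in V$, with $|\delta|_2\to0$ and $|\delta|_2^2\lesssim\mathcal E(0)$. It remains to show that $\delta=0$.

### 5.1. The quadratic part

The displacements $\theta_i-2\pi i/n$ and the sum $\sum|\kappa_i-1/n|$ are both $O(n^{-1/2}|\delta|_2)$. If $n\nmid j$, this gives $|\hat\kappa_j|\lesssim jn^{-1/2}|\delta|_2$. If $n\mid j$, we use

$$1-|\hat\kappa_j|^2=\sum_{i,l}\kappa_i\kappa_l\big(1-\cos j(\theta_i-\theta_l)\big).$$

In both cases $|\Delta_j|\lesssim j^2|\delta|_2^2/n$. The error in Lemma 3.1 with $y=0$ is thus $O(n^{-5}|\delta|_2^2)$, and

$$Q(X)-Q(X^*)\gtrsim n^{-4}|\delta|_2^2. \tag{5.1}$$

### 5.2. The remainder

For all small $\delta\in V$, whether or not $\hat\kappa_1=0$, let $\mathcal R(\delta)=F-Q(X)$ be computed from the measure (3.6).

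**Lemma 5.1.** *There is $\varepsilon_0>0$ such that, for large $n$ and $1\le L\le n^{1/5}$, the function $\mathcal R$ extends holomorphically to*

$$\{\delta\in V\otimes\mathbb C:\ |\delta|_2<L,\ |\delta|_\infty<\varepsilon_0/L\},$$

*and $|\mathcal R|\lesssim Ln^{-4}$ there.*

*Proof.* Let $\theta(\vartheta)$ be the piecewise linear function with $\theta(2\pi i/n)=\theta_i$. Its slopes are $1+b_i$. Change variables by

$$z=re^{i\theta(\vartheta)},\qquad\bar z=re^{-i\theta(\vartheta)},\qquad dA=\theta'(\vartheta)\,r\,dr\,d\vartheta,$$

and use the same formulae for complex $\delta$.

The periodic function $\theta(\vartheta)-\vartheta$ has Lipschitz constant $|b|_\infty$. When this is small, every denominator in (2.1) stays comparable in modulus to its value at $\delta=0$. We obtain a uniformly bounded holomorphic family $R_\delta:L^{4/3}\to L^4$. Cauchy's estimate gives $\|R_\delta-R\|\lesssim|\delta|_\infty$.

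For small $\varepsilon_0$ and $\|\xi\|_2$, the eigenvalue $\mu$ of $R_\delta(1+\xi)$ near $1/k_\circ$ is therefore holomorphic in $(\delta,\xi)$, and $\log(k_\circ\mu)$ is uniformly bounded. In its Taylor expansion in $\xi$, the quadratic term $K_\delta[\xi]$ is uniformly bounded on $L^2$, and the higher terms sum to $E_\delta[\xi]=O(\|\xi\|_2^3)$. For real $\delta$ this expansion is (2.2) in the new variables. With $A=\langle e^{2x}-1-2x\rangle$, we have

$$
\mathcal R=\log(1+A)-A+\langle\Psi-(2-\omega)x^2\rangle-2\big(K_\delta[\xi]-K_\delta[x]\big)-2E_\delta[\xi]. \tag{5.2}
$$

It remains to extend and estimate $x$. Put $\ell_r(\varphi)=-\log(1-2r\cos\varphi+r^2)$, so that $x=\ell_r*\kappa$. Since $\ell_r$ has mean zero, integration by parts gives $x=x_{\rm I}+x_{\rm II}$, where

$$
\begin{aligned}
x_{\rm I}&=\frac1n\sum_ic_i\int_{\theta_i}^{\theta_{i+1}}\ell_r'(\theta-\varphi)\,d\varphi,\\
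x_{\rm II}&=\frac1{2\pi}\sum_i\int_{\theta_i}^{\theta_{i+1}}\ell_r'(\theta-\varphi)\Big(\frac{\theta_i+\theta_{i+1}}2-\varphi\Big)d\varphi .
\end{aligned}
$$

With $\theta=\theta(\vartheta)$ and $\varphi=\theta(\vartheta')$, these expressions are holomorphic in $\delta$. Writing $t=1-r$ and measuring distance on the circle, we have

$$|\ell_r^{(q)}(\theta-\varphi)|\lesssim(t+|\vartheta-\vartheta'|)^{-q},\qquad q=1,2.$$

Young's inequality gives, on each circle,

$$\|x_{\rm I}\|_{2,\mathbb T}\lesssim Ln^{-3/2}\log(2/t),\qquad|x_{\rm I}|\lesssim(Ln)^{-1}\log(2/t).$$

In $x_{\rm II}$ integrate by parts once more, using the primitive $\frac12(\varphi-\theta_i)(\theta_{i+1}-\varphi)=O(n^{-2})$. When $t<1/n$, omit this step on the three intervals nearest to $\vartheta$. The result is

$$|x_{\rm II}|\lesssim n^{-1}\log\Big(1+\frac1{nt}\Big).$$

In particular $e^{|x|}\lesssim t^{-C/n}$. Integrating in $r$, we obtain

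$$\|xe^{|x|}\|_2\lesssim Ln^{-3/2},\qquad\|x^2e^{|x|}\|_2\lesssim n^{-5/2}.$$

These norms bound $\|\xi\|_2$ and $\|\xi-x\|_2$, respectively. Thus every term in (5.2) extends holomorphically. Both $\langle\Psi-(2-\omega)x^2\rangle$ and $K_\delta[\xi]-K_\delta[x]$ are $O(Ln^{-4})$. The other terms are $O(L^4n^{-6}+L^3n^{-9/2})$, which is smaller. ∎

### 5.3. Conclusion

*Proof of Theorem 2.2.* A cyclic shift of $\delta$ rotates the measure, so it leaves $\mathcal R$ unchanged. Since $V$ contains no non-zero shift-invariant vector, $\mathcal R'(0)=0$.

By the same symmetry, the Hessian $\mathcal R''(0)$ is block diagonal with respect to the discrete frequencies $\pm j$. Vectors in a single block satisfy $|\delta|_\infty\lesssim n^{-1/2}|\delta|_2$. For $L=n^{1/5}$, the set in Lemma 5.1 therefore contains the whole $\ell^2$ ball of radius $L$ in each block. Cauchy's estimate shows that the Hessian has norm $O(n^{-4}/L)$.

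For the terms of order three and higher, apply the lemma with $L=1$ on the ball $|\delta|_2<\varepsilon_0$. Altogether,

$$|\mathcal R(\delta)-\mathcal R(0)|\lesssim n^{-4}\big(n^{-1/5}|\delta|_2^2+|\delta|_2^3\big).$$

Combining this with (5.1) and $|\delta|_2\to0$, we obtain

$$0\ge F(P)-F(P_n^*)\ge(c-o(1))\,n^{-4}|\delta|_2^2 .$$

Hence $\delta=0$ for large $n$, and $P$ is a regular $n$-gon. ∎

*Proof of Theorem 1.2.* Take $\beta=\beta(\lambda_1(P_n^*))$, which is bounded as in the proof of Theorem 1.1. Lemmas 2.4 and 5.1 give

$$F(P_n^*)=\sum_{l\ge1}q_{ln}+O(n^{-4})=\Big(3-\frac1p\Big)\frac{\zeta(3)}{n^3}+O(n^{-4}).$$

By Lemma 2.1, $\lambda_1(P_n^*)$ equals the eigenvalue of the disk of radius $r=e^{-F(P_n^*)/2}$ with the same mass. Differentiating the secular equation $J_1(k(\lambda)r)=\beta(\lambda)J_0(k(\lambda)r)$ at $r=1$ gives

$$\frac{d\lambda}{dr}=-\frac{(2\lambda-1)(\lambda^2-m^2)}{2\lambda^2-\lambda+m}.$$

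Since $p=2\lambda-1+O(n^{-3})$, the stated expansion follows. ∎
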